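\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\FF}{\mathsf F}
\newcommand{\VV}{\mathsf V}
\newcommand{\pP}{\mathscr P}
\newcommand{\fF}{\mathscr F}
\newcommand{\me}{\mathrm e}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title[The Pareto Exponent of Wealth under Learning]{The Pareto Exponent of Wealth under Bayesian Learning about Transitions}
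\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Pareto exponent of wealth when households learn the transition matrix of their own shocks. Households have CRRA utility and a borrowing constraint. Shocks have all moments, income is unbounded, and asymptotic marginal propensities to consume are positive. The candidate matrices are strictly positive and form either an identified compact family or a generic finite set. With geometric lifetimes, the logarithmic tail exponent exists and is given by a deterministic control problem. For identified families it depends on the prior only through its support, and it need not approach the full-information exponent as the prior concentrates on the truth. For small return risk and an interior true matrix we obtain a closed form. In that limit, if the true chain is reversible and moves expected log returns, learning thickens the tail when risk aversion is below one and thins it when risk aversion is above one. With infinite lives, the truth among the candidates, and stable full-information wealth, there is a critical order of moments. Below it the effect of learning vanishes, and above it moments grow exponentially. With two candidates, mean wealth can diverge although it is bounded under full information.
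\end{abstract}

\maketitle

\section{Introduction}

A household that does not know how persistent its returns and earnings are must save on the basis of what it has seen so far. As observations accumulate, its beliefs converge and it comes to behave like an informed household. This suggests that learning can be ignored in theories of the long-run distribution of wealth. On the other hand, wealth compounds every past saving decision. \citet{MZ}, who formulated the optimal savings problem with an unknown transition matrix, report simulations in which early precaution leaves households permanently richer. They do not analyze the long-run dynamics of wealth theoretically.

This paper determines which effects of learning last. We work with CRRA utility, shocks with all moments, unbounded income, and positive asymptotic marginal propensities to consume (MPCs). The candidate matrices are strictly positive. They may form any compact family in which the maximum likelihood estimate is always unique, any pair, or almost any finite set. We obtain three results.

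First, we find the exponential growth rate $\Lambda(s)$ of the $s$th moment of optimal wealth (Theorem~\ref{t:tail}). If households survive each period with probability $\me^{-\delta}$, the logarithmic tail exponent $\zeta$ of the stationary distribution solves $\Lambda(\zeta)=\delta$. Under full information $\Lambda$ is given by a spectral radius. Under learning it is the value of a control problem, because the unusual history that makes a household rich also changes what it believes and hence how much it saves. In an identified family the exponent depends only on the support of the prior.

Second, we solve the control problem in a small-risk limit, with the truth interior to an identified family (Theorem~\ref{t:small}). The effect of learning does not vanish in this limit. It is governed by $(1-\gamma)/\gamma^2$, where $\gamma$ is relative risk aversion, times a covariance of news about returns. In a benchmark with serially independent states and zero drift, learning multiplies the exponent by about $1.33$ when $\gamma=2$ and by about $0.45$ when $\gamma=1/2$. These factors are the same for a prior that puts probability $0.999$ on the truth. Thus full-information Pareto exponents are not robust to arbitrarily small doubts about the transition matrix.

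Third, we study infinitely lived households when the truth is a candidate and full-information wealth is stable (Theorem~\ref{t:long}). Outside a boundary case, either the effect of learning on mean wealth tends to zero or mean wealth diverges exponentially. Both cases occur. Divergence can be caused by one wrong candidate with arbitrarily small prior weight. In the calibration of \citet{MZ}, numerical evaluation of a sufficient condition shows that the effects on mean wealth and on consumption volatility vanish.

\subsection*{Related Literature}

The established theory of wealth tails assumes a known law of motion. \citet{BBZ11,BBZ15} derive heavy tails from capital income risk, and \citet{MST} prove a Pareto lower bound in the general income fluctuation problem. \citet{BT} characterize the exponent of a stopped multiplicative process with finitely many Markov states by a spectral radius equation, which we recover when there is one candidate. Their method does not apply to posterior beliefs, which take infinitely many values and do not mix. Our description of the saving rate of the rich adapts \citet{MT} to a belief state. It is a preliminary step rather than a contribution.

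Several papers connect learning to heavy tails. \citet{BD} obtain power laws from constant gain learning, under which beliefs never converge. \citet{BF} simulate a wealth distribution under constant gain learning, and \citet{Toda} shows that their analysis does not establish its tail exponent. \citet{Lei} studies inequality between generations that learn from experience about disasters. \citet{Weitzman} shows that parameter uncertainty can dominate subjective moments even in large samples. In our results beliefs are Bayesian, behavior is exactly optimal, and all tails and moments are computed under the true law.

Our proofs use the posterior concentration argument of \citet{Berk}. Control problems driven by a running empirical measure appear in \citet{BW}, who study reinforced chains. With finitely many candidates, limiting behavior jumps where likelihoods tie. We handle this through local growth rates, an idea used by \citet{DE} for queueing systems.

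Section~\ref{s:model} states the model. Section~\ref{s:tail} characterizes the tail of wealth, and Section~\ref{s:small} solves the small-risk limit. Section~\ref{s:long} treats infinitely lived households. The appendices contain the proofs.

\section{The Model and the Optimal Policy}\label{s:model}

\subsection{Problem Statement}

As in \citet{MZ}, a household with initial wealth $w_0>0$ and initial state $z_0$ solves
\begin{align*}
&\text{maximize} && \tE\sum_{t=0}^\infty\Big(\prod_{i=1}^t\beta_i\Big)u(c_t)\\
&\text{subject to} && w_{t+1}=R_{t+1}(w_t-c_t)+Y_{t+1}\quad\text{and}\quad 0\le c_t\le w_t.
\end{align*}
Here $u'(c)=c^{-\gamma}$ with $\gamma>0$, and $\tE$ is the subjective expectation. Optimality is in the overtaking sense: the expected utility advantage of any other plan over the first $n$ periods has nonpositive limit superior. The shocks are
\[
\beta_t=\beta(Z_t,\epsilon_t),\qquad R_t=R(Z_t,\epsilon_t),\qquad Y_t=Y(Z_t,\epsilon_t),
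\]
where $\{Z_t\}$ is a Markov chain on a finite set $\ZZ$ with at least two elements. The sequence $\{\epsilon_t\}$ is {\sc iid}, independent of $\{Z_t\}$, and has a known law.

\begin{assumption}\label{a:shocks}
For each $z$, the variables $\beta(z,\epsilon)$, $R(z,\epsilon)$ and $Y(z,\epsilon)$ are strictly positive and have finite moments of every real order. Moreover, $Y(z,\epsilon)$ has unbounded support.
\end{assumption}

Lognormal shocks qualify. We write
\[
m_s(z):=\EE R(z,\epsilon)^s\quad\text{and}\quad D_p:=\diag\{\EE\,\beta(z,\epsilon)R(z,\epsilon)^p\}_{z\in\ZZ}.
\]

\subsection{Beliefs}

The support of the prior $\theta_0$ is a compact set $\pP$ of strictly positive transition matrices. Let $\Theta$ be the set of probability measures on $\pP$, with the weak topology. We identify a matrix with the point mass on it. Let $N_t(z,\hat z)$ count the transitions from $z$ to $\hat z$ up to date $t$. The posterior is
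\begin{equation}\label{eq:bayes}
\theta_t(\diff P)\propto\exp\ip{N_t}{\log P}\,\theta_0(\diff P),
\end{equation}
where $\ip xy:=\sum_{z,\hat z}x(z,\hat z)y(z,\hat z)$ and the logarithm is taken entrywise.

The true matrix $P^\circ$ is strictly positive, with stationary distribution $\pi$. Until Section~\ref{s:small} it need not belong to $\pP$. The symbols $\PP$ and $\EE$ refer to the true law. Subscripts on expectations give initial conditions, hats mark next period values, and $r(\cdot)$ is the spectral radius.

\begin{assumption}\label{a:sr}
$r(PD_0)<1$ and $r(PD_{1-\gamma})<1$ for all $P\in\pP$.
\end{assumption}

The second inequality is the condition of \citet{MT} for positive asymptotic MPCs. We do not need $r(PD_1)<1$ or any ordering of the candidates.

\subsection{Optimal Policy}

\begin{proposition}[Saving rate of the rich]\label{p:policy}
Under Assumptions~\ref{a:shocks}--\ref{a:sr}, there is a unique optimal consumption process. It is generated by a policy $c^*(w,z,\theta)$ that is increasing and concave in $w$. The ratio $c^*/w$ extends continuously to $[0,\infty]\times\ZZ\times\Theta$. Its value at $w=\infty$ is $1/a$, where $a$ is the unique positive continuous solution of
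\begin{equation}\label{eq:a}
a(z,\theta)=1+\big[\tE_{z,\theta}\,\hat\beta\hat R^{1-\gamma}a(\hat Z,\hat\theta)^\gamma\big]^{1/\gamma}.
\end{equation}
\end{proposition}

We call $\sigma:=1-1/a$ the \emph{asymptotic saving rate}. It is continuous and takes values in $(0,1)$. Savings $w-c^*(w,z,\theta)$ are nondecreasing and convex in $w$, with slope at most $\sigma(z,\theta)$.

\section{The Tail of the Wealth Distribution}\label{s:tail}

\subsection{Transition Frequencies}

Let $|x|$ be the sum of the absolute entries of a matrix $x$. Let $\VV$ be the space of matrices whose $z$th row and $z$th column have the same sum for every $z$. The set of long-run transition frequencies, or \emph{flows}, is $\FF:=\{\nu\in\VV:\nu\ge0,\ |\nu|=1\}$. For $\nu\in\FF$, let $\nu(z)$ be the $z$th row sum, and define
\[
H(\nu):=\sum_{z,\hat z}\nu(z,\hat z)\log\frac{\nu(z,\hat z)}{\nu(z)P^\circ(z,\hat z)}.
\]
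The function $H$ is continuous, convex and nonnegative. It vanishes only at the true flow $\nu^\circ(z,\hat z):=\pi(z)P^\circ(z,\hat z)$. We use two classical facts \citep[Section~3.1]{DZ}. From any initial state, $N_n/n$ satisfies the large deviation principle (LDP) with rate $H$ on $\FF$ and $+\infty$ elsewhere. Moreover, for every matrix $q$,
\begin{equation}\label{eq:Psi}
\Psi(q):=\log r\Big(\big[P^\circ(z,\hat z)\me^{q(z,\hat z)}\big]\Big)=\max_{\nu\in\FF}\{\ip\nu q-H(\nu)\}.
\end{equation}

For a nonzero matrix $x\ge0$, the best fitting candidates are
\[
S(x):=\operatorname*{arg\,max}_{P\in\pP}\ip x{\log P}.
\]
We say that $x$ \emph{ties} a set $S\subset\pP$ if $\ip x{\log P}$ is constant over $P\in S$.

\begin{assumption}\label{a:id}
One of the following holds.
\begin{enumerate}
\item[(a)] $\pP$ is \emph{identified}: $S(\nu)$ is a singleton for every $\nu\in\FF$.
\item[(b)] $\pP$ is finite, and for every $\nu\in\FF$ some strictly positive flow ties $S(\nu)$.
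\end{enumerate}
\end{assumption}

\begin{proposition}[Admissible families]\label{p:scope}
Condition {\rm(a)} holds if $\pP$ is a closed Euclidean ball in the set of strictly positive transition matrices. Condition {\rm(b)} holds for every pair of candidates and, for each $J$, for Lebesgue almost every $J$-tuple of candidates.
\end{proposition}

\subsection{The Control Problem}

Fix $s>0$ and set
\[
W_{k,n}:=\prod_{t=k+1}^n\sigma(Z_{t-1},\theta_{t-1})^s\,m_s(Z_t).
\]
Given the states, this is the expected growth of $w^s$ between dates $k$ and $n$ for a very rich household. If the household believes $P$ and experiences the flow $\nu$, then $W$ grows at rate $\ip\nu{g_{s,P}}$, where
\[
g_{s,P}(z,\hat z):=s\log\sigma(z,P)+\log m_s(\hat z).
\]
Net of the improbability of this experience, the rate is
\begin{equation}\label{eq:G1}
G_s(\nu,\{P\}):=\ip\nu{g_{s,P}}-H(\nu).
\end{equation}

Under (a) this is all that we need. Under (b), beliefs can remain mixed over a set $S$ for a long time. Let $\mathsf R_S$ be the set of pairs $(Z_t,\theta_t(\cdot\mid S))$ that arise after some finite history, and define
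\begin{equation}\label{eq:G2}
G_s(\nu,S):=\inf_{\rho>0}\limsup_{n\to\infty}\frac1n\log\sup_{(z,\theta)\in\mathsf R_S}\EE_{z,\theta}\big[W_{0,n};\,|N_n/n-\nu|<\rho\big].
\end{equation}
This function is bounded and upper semicontinuous in $\nu$. By the LDP it agrees with \eqref{eq:G1} on singletons. We do not have a closed form for it in general.

The control problem is
\begin{equation}\label{eq:Lambda}
\Lambda(s):=\sup_{\tau,\,\nu}\left\{-\int_0^\tau H(\nu_t)\diff t+\int_\tau^1G_s\big(\nu_t,S(x_t)\big)\diff t\right\},\qquad x_t:=\int_0^t\nu_v\diff v,
\end{equation}
where $\tau\in[0,1]$ and $\nu:[0,1]\to\FF$ is measurable. Here $t$ is the fraction of life elapsed and $x_t$ is accumulated experience. Before $\tau$, experience matters only by shaping beliefs. After $\tau$, wealth compounds at the saving rate that those evolving beliefs dictate.

\subsection{The Pareto Exponent}

Consider a population of households with independent shocks. Each survives a period with probability $\me^{-\delta}$, where $\delta>0$, and this risk is included in $\beta$. A household that dies is replaced by one with initial condition $(w_0,z_0,\theta_0)$. The stationary distribution of wealth is the law of $w_T$, where age $T$ is independent of the shocks and $\PP\{T=n\}=(1-\me^{-\delta})\me^{-\delta n}$.

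\begin{theorem}[Pareto exponent under learning]\label{t:tail}
Under Assumptions~\ref{a:shocks}, \ref{a:sr} and \ref{a:id}, the following hold.
\begin{enumerate}
\item For every $s>0$, $\lim_{n\to\infty}n^{-1}\log\EE w_n^s=\Lambda(s)$. The function $\Lambda$ is finite, nonnegative and convex, with $\Lambda(0+)=0$.
\item Let $\zeta$ be the unique solution of $\Lambda(\zeta)=\delta$, or $\zeta=\infty$ if $\Lambda\equiv0$. Then
\[
\lim_{w\to\infty}\frac{\log\PP\{w_T>w\}}{\log w}=-\zeta.
\]
\item If $\pP$ is identified, then $\Lambda$ and $\zeta$ depend on the prior only through $\pP$.
\end{enumerate}
\end{theorem}

Full information is the case $\pP=\{P^\circ\}$. By \eqref{eq:Psi}, the function $\Lambda$ is then the positive part of
\[
\lambda^\circ(s):=\Psi(g_{s,P^\circ}).
\]
The exponent $\zeta^\circ$ therefore solves $\lambda^\circ(\zeta^\circ)=\delta$, which is the equation of \citet{BT}.

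Now let the prior put mass $1-\alpha$ on $P^\circ$ and spread mass $\alpha$ uniformly over a fixed ball around it. By part (3), the exponent is the same for all $\alpha>0$. The next section shows that it can be far from $\zeta^\circ$. These are statements about the limit $w\to\infty$. At a fixed wealth level, the weights of the prior still matter.

\section{The Direction and Size of the Effect}\label{s:small}

Let $\pP$ be identified, with $P^\circ$ in its interior relative to the set of all transition matrices. Let $\beta\in(0,1)$ be constant, let income satisfy Assumption~\ref{a:shocks}, and consider the economies
\begin{equation}\label{eq:scaling}
R(z,\epsilon)=\beta^{-1}\exp\{\eta X(z,\epsilon)+\eta^2r_0\},\qquad\delta=\eta^2\delta_0,\qquad\eta\downarrow0.
\end{equation}
Here $\delta_0>0$, the moment generating function of $X(z,\epsilon)$ is finite everywhere, and $f(z):=\EE X(z,\epsilon)$ satisfies $\pi f=0$. Assumption~\ref{a:sr} holds for small $\eta$, since $D_{1-\gamma}\to\beta^\gamma I$. Under this scaling the drift of log wealth, its variance and mortality have the same order.

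For $b\in\{\beta,1\}$, define
\[
v_b:=\sum_{j\ge0}(bP^\circ)^jf\quad\text{and}\quad M_b(z,\hat z):=v_b(\hat z)-(P^\circ v_b)(z).
\]
Thus $M_\beta$ is the news about discounted returns, as in \citet{Campbell}, and $M_1$ is the news about undiscounted returns. With products taken entrywise, set
\begin{gather*}
U:=\frac1\gamma M_1-\frac{1-\gamma}\gamma M_\beta,\qquad
\omega^2:=\ip{\nu^\circ}{U^2}+\sum_z\pi(z)\Var X(z,\epsilon),\\
\mu:=\lim_{\eta\to0}\frac1{\eta^2}\sum_z\pi(z)\,\EE\log\big[R(z,\epsilon)\sigma(z,P^\circ)\big],\qquad
Q(s):=\mu s+\frac{\omega^2s^2}2.
\end{gather*}
The proof shows that the limit $\mu$ exists. These objects describe the informed household. Learning enters through one further number,
\[
\kappa:=\frac{1-\gamma}{\gamma^2}\,\ip{\nu^\circ}{M_\beta M_1}.
\]

\begin{theorem}[Closed form for small risks]\label{t:small}
In the setting of this section, suppose that $\omega>0$, and write $y^+:=\max\{y,0\}$. As $\eta\to0$, the ratio $\Lambda(s)/\eta^2$ converges for each $s>0$ to
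\[
L(s):=\begin{cases}
\big(Q(s)+\kappa s^2\big)^+,&\text{if }\kappa\ge0,\\[1mm]
Q(s)^+-|\kappa|s^2\Big(1-\exp\Big\{-\dfrac{Q(s)^+}{|\kappa|s^2}\Big\}\Big),&\text{if }\kappa<0.
\end{cases}
\]
The exponent $\zeta$ converges to the positive root of $L=\delta_0$, and $\zeta^\circ$ converges to the positive root of $Q=\delta_0$. The first root is strictly smaller than the second if $\kappa>0$, and strictly larger if $\kappa<0$. If $P^\circ$ is reversible and $f\ne0$, then $\kappa$ has the sign of $1-\gamma$.
\end{theorem}

Every two-state chain is reversible. Neither the prior nor the size of the fixed set $\pP$ appears in the limit.

The sign has a simple explanation. A household that has earned high returns expects more of them. If $\gamma<1$ it responds by saving more, which reinforces its luck. If $\gamma>1$ it responds by consuming more. Errors in beliefs at age $t$ are of order $t^{-1/2}$, so their cumulative effect is of order $t^{1/2}$, the same as that of the shocks themselves.

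\begin{example}
Suppose that $P^\circ$ has identical rows, that $X(z,\epsilon)=f(z)$ with $f\ne0$, and that $r_0$ is chosen to make $\mu=0$. Then $M_\beta=M_1=U$, so $\kappa=\omega^2(1-\gamma)/\gamma^2$. Hence
\[
\lim_{\eta\to0}\frac\zeta{\zeta^\circ}=\frac1{\sqrt5}\approx0.45\ \text{ if }\gamma=\tfrac12,
\qquad
\lim_{\eta\to0}\frac\zeta{\zeta^\circ}=\sqrt{\frac2{1+\me^{-2}}}\approx1.33\ \text{ if }\gamma=2.
\]
For $\gamma=2$, the limiting control problem is solved at $\tau=\me^{-2}$. The maximizing history has below-average returns for the first $13.5$ percent of life. They make the household pessimistic, and therefore thrifty, before its good luck begins.
\end{example}

\section{Long-Run Effects with Infinite Lives}\label{s:long}

\subsection{A Critical Order of Moments}

We now remove mortality. Let $w_t^\circ$ and $c_t^\circ$ be the wealth and consumption of a household that knows $P^\circ$ and has the same initial wealth and shocks as the learner. Define
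\[
s_*:=\sup\{s>0:\Lambda(s)=0\}\quad\text{and}\quad s_*^\circ:=\sup\{s>0:\lambda^\circ(s)<0\}.
\]

\begin{theorem}[Vanishing or explosive effects]\label{t:long}
Let Assumptions~\ref{a:shocks}, \ref{a:sr} and \ref{a:id} hold. Suppose that $P^\circ\in\pP$ and that $\lambda^\circ(s)<0$ for some $s>0$. Then $0<s_*\le s_*^\circ\le\infty$, and the following hold for $s>0$.
\begin{enumerate}
\item If $s<s_*^\circ$, then $\sup_t\EE(w_t^\circ)^s<\infty$.
\item If $s<s_*$, then $\EE|w_t-w_t^\circ|^s\to0$ and $\EE|c_t-c_t^\circ|^s\to0$.
\item If $s>s_*$, then $\EE w_t^s\to\infty$ at the exponential rate $\Lambda(s)>0$.
\end{enumerate}
\end{theorem}

Unless $s_*=1$, learning therefore cannot move long-run mean wealth from one finite level to another. The following example has $s_*<1<s_*^\circ$.

\begin{example}[Divergence of mean wealth]\label{ex:explode}
Let $\gamma=2$, $\beta=0.8$ and $\ZZ=\{0,1\}$, with lognormal income. The mean return is $1.135$ in both states. The return is constant in state $0$. In state $1$ it is lognormal with $\EE R^{-1}=1.2/1.135$. There are two candidates, each with identical rows. The probability $p$ of state $1$ is $0.5$ under the truth and $0.52$ under the alternative.

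By \eqref{eq:a}, $(1.135\,\sigma)^2=0.908(1+0.2p)$. Our assumptions hold, and so does the usual impatience condition, since $r(PD_1)=0.908$ for every $P$. We have $\lambda^\circ(1)=\frac12\log0.9988<0$, so mean wealth is bounded under full information. In \eqref{eq:Lambda}, take $\tau=0$ and let $\nu_t$ be the stationary flow of the alternative. This gives
\[
\Lambda(1)\ge\tfrac12\log1.002432-(0.52\log1.04+0.48\log0.96)>0.0004.
\]
Mean wealth under learning thus diverges exponentially for every prior that gives weight to both candidates. The share of mistaken households shrinks exponentially, but their wealth grows faster.
\end{example}

\subsection{Well Separated Candidates}

The wrong candidate in Example~\ref{ex:explode} matters because it is hard to distinguish from the truth. Distant candidates cannot cause divergence.

\begin{proposition}[Separation]\label{p:sep}
In the setting of Theorem~\ref{t:long}, let $\pP$ be finite with at least two elements, and set
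\[
B:=\max_{P\in\pP\setminus\{P^\circ\}}\max_z\sum_{\hat z}\sqrt{P(z,\hat z)P^\circ(z,\hat z)}.
\]
If $B\max_zm_s(z)\le1$ and $\lambda^\circ(s)\le0$, then $\Lambda(s)=0$.
\end{proposition}

The monthly calibration of \citet[Section~4.2]{MZ} has two candidates, lognormal income and $\gamma=2$. Numerical evaluation gives
\begin{gather*}
D_{-1}\approx\diag\{0.99263,\,0.99609\},\qquad\sigma(\cdot,P^\circ)\approx(0.99653,\,0.99658),\\
m_2\approx(1.00723,\,1.00109),\qquad B\approx0.9656,\qquad\me^{\lambda^\circ(2)}\approx0.9995.
\end{gather*}
Both conditions of Proposition~\ref{p:sep} hold strictly at $s=2$, so $s_*>2$. In that model the effects of learning on mean savings, mean consumption and consumption volatility all tend to zero. Mean reversion is slow, however. We find $\me^{\lambda^\circ(1)}\approx0.9996$, a half-life of roughly $150$ years, which may explain why the simulated effects appear permanent.

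\appendix

\section{Proof of Section~\ref{s:model} Results}

Throughout the appendices, $C$ denotes a finite constant that may change from line to line, and $\fF_t$ is the information at date $t$.

\begin{proof}[Proof of Proposition~\ref{p:policy}]
\textbf{Step 1.} We bound the iterates of \eqref{eq:a}. For each $P\in\pP$ and $p\in\{0,1-\gamma\}$, some power of $PD_p$ has norm below one, and this persists near $P$. By compactness there is a $\lambda\in(0,1)$ with
\begin{equation}\label{eq:unif}
\|(PD_p)^n\|\le C\lambda^{2n}\quad\text{for all }n,\ P\in\pP\text{ and }p\in\{0,1-\gamma\}.
\end{equation}
Let $Kh(z,\theta):=\tE_{z,\theta}\hat\beta\hat R^{1-\gamma}h(\hat Z,\hat\theta)$ and $\Phi h:=(Kh^\gamma)^{1/\gamma}$. The subjective law is the mixture of the candidate laws, so $K^n1(z,\theta)=\int[(PD_{1-\gamma})^n1](z)\,\theta(\diff P)$. Hence $h:=\sum_{n\ge0}\lambda^{-n}K^n1$ is bounded, with $h\ge1$ and $Kh\le\lambda h$. It follows that $\tilde a:=h^{1/\gamma}/(1-\lambda^{1/\gamma})$ satisfies $1+\Phi\tilde a\le\tilde a$. The continuous functions $a_0:=1$ and $a_{n+1}:=1+\Phi a_n$ are therefore bounded by $\bar a:=\sup\tilde a$.

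\textbf{Step 2.} We apply time iteration. Let $c^0(w,z,\theta):=w$. Given $c^n$, define for $i\ge0$
\[
\Gamma_n(i,z,\theta):=\big[\tE_{z,\theta}\,\hat\beta\hat R\,c^n(\hat Ri+\hat Y,\hat Z,\hat\theta)^{-\gamma}\big]^{-1/\gamma}.
\]
Suppressing $(z,\theta)$, let $c^{n+1}(w)$ be the solution $\xi$ of $\xi=\min\{w,\Gamma_n(w-\xi)\}$. We claim that $c^n$ is increasing and concave in $w$, and that $c^n/w$ extends continuously to $[0,\infty]\times\ZZ\times\Theta$, with values $1$ at $w=0$ and $1/a_n$ at $w=\infty$.

Suppose that this holds for $n$. Then $c^n\ge w/\bar a$. By dominated convergence, $\Gamma_n$ is positive and continuous, and $\Gamma_n(i)/i\to1/\Phi a_n$ as $i\to\infty$. It is increasing in $i$. It is also concave in $i$, by Minkowski's inequality for negative exponents \citep[Theorem~198]{HLP}, as in \citet{MST}. Now $w-c^{n+1}(w)$ is zero for $w\le\Gamma_n(0)$, and is the inverse of $i\mapsto i+\Gamma_n(i)$ for larger $w$. Hence $c^{n+1}$ is continuous, increasing and concave, and $c^{n+1}/w$ decreases to $1/a_{n+1}$. This convergence is uniform by Dini's theorem. Since $\Gamma_n(0)$ is bounded away from zero, the claim holds for $n+1$.

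\textbf{Step 3.} We show that $c^{n+1}\le c^n\le(1+\eta_n)c^{n+1}$, where $\eta_n:=\bar a(1-1/\bar a)^n$. This holds for $n=0$. If it holds for $n$, then $\Gamma_{n+1}\le\Gamma_n\le(1+\eta_n)\Gamma_{n+1}$, so $\xi:=c^{n+2}(w)\le\xi':=c^{n+1}(w)$. If $\xi=w$, then $\xi'=\xi$. Otherwise $\xi=\Gamma_{n+1}(w-\xi)$. By concavity the slope of $\Gamma_n$ is at least $1/\Phi a_n\ge1/(\bar a-1)$. Therefore
\[
\xi'\le\Gamma_n(w-\xi')\le\Gamma_n(w-\xi)-\frac{\xi'-\xi}{\bar a-1}\le(1+\eta_n)\xi-\frac{\xi'-\xi}{\bar a-1},
\]
which gives $\xi'\le(1+\eta_{n+1})\xi$.

Thus $c^n/w$ converges uniformly. The limit policy $c^*$ has the stated shape and continuity, and $a:=\lim a_n$ solves \eqref{eq:a}. If $a'$ is another positive continuous solution and $k:=\max a'/a>1$, then $a'\le1+k\Phi a<ka$ everywhere, which is impossible. By symmetry, $a'=a$.

\textbf{Step 4.} We verify optimality. Let $c_t$ and $i_t=w_t-c_t$ be generated by $c^*$. Passing to the limit in Step 2 gives $u'(c_t)\ge\tE[\beta_{t+1}R_{t+1}u'(c_{t+1})\mid\fF_t]$, with equality if $i_t>0$. Let $(c_t',i_t')$ be any feasible plan and put $\beta^{(t)}:=\beta_1\cdots\beta_t$. For $t\ge1$ we have $c_t'-c_t=R_t(i_{t-1}'-i_{t-1})-(i_t'-i_t)$. Concavity and summation by parts give
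\begin{align*}
\tE\sum_{t=0}^n\beta^{(t)}[u(c_t')-u(c_t)]&\le\tE\sum_{t=0}^n\beta^{(t)}u'(c_t)(c_t'-c_t)\\
&\le\tE\beta^{(n)}u'(c_n)i_n\le\bar a^\gamma\,\tE\beta^{(n)}w_n^{1-\gamma}.
\end{align*}
With $Y_0:=w_0$, we have $w_n^{1-\gamma}\le\sum_{k=0}^n(Y_kR_{k+1}\cdots R_n)^{1-\gamma}$. This follows from subadditivity if $\gamma<1$, and from $w_n\ge Y_n$ otherwise. By \eqref{eq:unif}, the last expectation is at most $C(n+1)\lambda^{2n}$, which tends to zero. So $c^*$ is optimal. If the two plans differ with positive probability, the slack in the first inequality is eventually positive and is nondecreasing in $n$. This proves uniqueness.
\end{proof}

\section{Proof of Section~\ref{s:tail} Results}

\begin{proof}[Proof of Proposition~\ref{p:scope}]
Let $\pP$ be a ball. If $\nu$ is strictly positive, then $P\mapsto\ip\nu{\log P}$ is strictly concave and has one maximizer. Otherwise some nonzero row of $\nu$ has a zero entry, because a zero row forces a zero column. Moving probability from that entry to a positive entry of the same row raises the likelihood. So the convex set $S(\nu)$ lies in the boundary of the ball and is a singleton.

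For two candidates, the stationary flow of each is strictly positive and strictly favors that candidate. Some mixture of the two flows ties the pair.

Finally, consider the finitely many spaces $E_\nu:=\{v\in\VV:v=0\text{ wherever }\nu=0\}$, where $\nu\in\FF$. For $v\ne0$, the analytic function $P\mapsto\ip v{\log P}$ is nonconstant on the strictly positive transition matrices. So the restrictions of the functionals $\log P$ to $E_\nu$ affinely span its dual. A nonzero analytic function vanishes only on a null set. Hence, for almost every tuple and all $\nu$, any $\dim E_\nu+1$ or fewer of the restrictions are affinely independent. The differences of those indexed by $S(\nu)$ vanish at $\nu\ne0$. Thus $S(\nu)$ has at most $\dim E_\nu$ elements, and their restrictions are affinely independent. We can therefore find $v\in E_\nu$ such that $\mathbf 1+v$ ties $S(\nu)$, where $\mathbf 1$ is the matrix of ones. For small $\eta>0$, the matrix $\nu+\eta(\mathbf 1+v)$ is strictly positive and ties $S(\nu)$. Normalizing it gives the required flow.
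\end{proof}

For the rest of this appendix, fix $s>0$. The logarithms of the factors of $W_{k,n}$ and of the entries of $P^\circ$ are uniformly bounded.

\begin{lemma}[Reduction to products]\label{l:reduce}
As $n\to\infty$,
\[
\frac1n\log\EE w_n^s-\frac1n\log\max_{0\le k\le n}\EE W_{k,n}\to0.
\]
\end{lemma}

\begin{proof}
Let $A_{k,n}:=\prod_{t=k+1}^nR_t\sigma(Z_{t-1},\theta_{t-1})$, so that $\EE A_{k,n}^s=\EE W_{k,n}$. Given the states, $Y_k$ is independent of $\{A_{k,t}\}_{t\ge k}$. Since savings are at most $\sigma w$, we have $w_n\le\sum_{k=0}^nA_{k,n}Y_k$ with $Y_0:=w_0$. Hence $\EE w_n^s\le C(n+1)^{s+1}\max_k\EE W_{k,n}$.

For the converse, fix $\eta>0$. By Proposition~\ref{p:policy}, there is a $\bar w$ such that savings are at least $\me^{-\eta}\sigma(z,\theta)w$ for all $w\ge\bar w$ and all $(z,\theta)$. Let $A'_{k,n}:=\me^{-\eta(n-k)}A_{k,n}$. For $1\le j\le n$, let $E_j$ be the event that $A'_{j,t}\ge1$ for all $t\in[j,n]$. On $E_j\cap\{Y_j\ge\bar w\}$, induction gives $w_t\ge\bar wA'_{j,t}$ for these $t$. Thus
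\[
\EE w_n^s\ge p_0\bar w^s\,\EE[(A'_{j,n})^s;E_j],\qquad p_0:=\min_z\PP\{Y(z,\epsilon)\ge\bar w\}>0.
\]
If $j$ minimizes $A'_{0,j}$ over $1\le j\le n$, then $E_j$ occurs and $A'_{j,n}=\max_{1\le k\le n}A'_{k,n}$. Summing over $j$ yields
\[
n\,\EE w_n^s\ge p_0\bar w^s\me^{-s\eta n}\max_{1\le k\le n}\EE W_{k,n}.
\]
Since $W_{0,n}\le CW_{1,n}$ and $\eta$ is arbitrary, the lemma follows.
\end{proof}

For a set $S=S(x)$, let $\theta_t^S:=P$ if $S=\{P\}$, and $\theta_t^S:=\theta_t(\cdot\mid S)$ otherwise. The process $\theta_t^S$ also follows Bayes' rule. Let $W^S_{k,n}$ be $W_{k,n}$ with $\theta_t^S$ in place of $\theta_t$.

\begin{lemma}[Concentration of beliefs]\label{l:conc}
Let $x$ be a positive multiple of a flow, and let $S=S(x)$.
\begin{enumerate}
\item For every open $O\supset S$ there are $\rho,\alpha>0$ such that $\theta_t(O^c)\le C\me^{-\alpha n}$ whenever $|N_t/n-x|<\rho$.
\item For every $\eta>0$ there is a $\rho>0$ such that, for large $n$, we have $|\log W_{k,l}-\log W^S_{k,l}|\le\eta(l-k)$ whenever $|N_t/n-x|<\rho$ for all $t\in[k,l]$.
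\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, there are $\alpha>0$ and a neighborhood $O'$ of a point of $S$ such that $\ip x{\log P'-\log P}\ge2\alpha$ for all $P'\in O'$ and $P\notin O$. A gap of $\alpha$ persists near $x$. Then \eqref{eq:bayes} gives $\theta_t(O^c)\le\me^{-\alpha n}/\theta_0(O')$, which is (1). Under either part of Assumption~\ref{a:id}, this makes $\theta_t$ uniformly close to $\theta_t^S$. Part (2) follows because $\log\sigma$ is uniformly continuous.
\end{proof}

Below, a time interval $[t,t+h]\subset[0,1]$ corresponds to the dates from $n_0:=\lfloor nt\rfloor$ to $n_1:=\lfloor n(t+h)\rfloor$. For a control $(\tau,\nu)$, we write $j(t)$ for the integrand of \eqref{eq:Lambda}. Thus $j(t)=-H(\nu_t)$ before $\tau$ and $j(t)=G_s(\nu_t,S(x_t))$ after $\tau$. It is bounded and measurable.

\begin{lemma}[Upper bound]\label{l:upper}
$\limsup_nn^{-1}\log\max_k\EE W_{k,n}\le\Lambda(s)$.
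\end{lemma}

\begin{proof}
Pass to a subsequence that attains the limit superior and along which the maximizers satisfy $k_n/n\to\tau$. Let $\bar N^n_t:=N_{nt}/n$, interpolated linearly. This path lies in the set $\mathcal X$ of nonnegative, entrywise nondecreasing paths on $[0,1]$ with $|x_t|=t$. The set $\mathcal X$ is compact in the supremum norm. So it suffices to find, for every $x\in\mathcal X$ and $\eta>0$, a neighborhood $\mathcal U$ of $x$ such that
\begin{equation}\label{eq:local}
\limsup_n\frac1n\log\EE[W_{k_n,n};\,\bar N^n\in\mathcal U]\le\Lambda(s)+C\eta,
\end{equation}
with $C$ independent of $x$ and $\eta$. Corresponding row and column sums of $N_t$ differ by at most one. Hence, if $x_t\notin\VV$ for some $t$, a small neighborhood has probability zero for large $n$. We may thus assume that $\nu_t:=\dot x_t\in\FF$ almost everywhere.

Let $t\in(0,1)\setminus\{\tau\}$ be a Lebesgue point of both $\nu$ and $j$. We claim that for every small $h$ there is a $\rho>0$ such that, for large $n$,
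\begin{equation}\label{eq:block}
\EE\big[W_{n_0,n_1};\,|N_{n_1}/n-x_{t+h}|<\rho\bigm|\fF_{n_0}\big]\le\me^{nh(j(t)+3\eta)}
\end{equation}
on the event $|N_{n_0}/n-x_t|<\rho$, where $W_{n_0,n_1}$ is replaced by $1$ if $t<\tau$. Indeed, when $h$ and $\rho/h$ are small, the two events force $(N_{n_1}-N_{n_0})/(n_1-n_0)$ into any prescribed neighborhood of $\nu_t$. For $t<\tau$, the claim now follows from the LDP. For $t>\tau$, all scaled counts in the block are close to $x_t$. By Lemma~\ref{l:conc}, we may replace $W$ by $W^S$ with $S=S(x_t)$, at a cost of $\eta$ per period. The claim then follows from \eqref{eq:G1} and the LDP if $S$ is a singleton, and from \eqref{eq:G2} otherwise.

For small $h$ we also have $hj(t)\le\int_t^{t+h}j+\eta h$. By the Vitali covering theorem, finitely many disjoint intervals with these properties, none containing $\tau$, cover $[0,1]$ up to measure $\eta$. Choose $\mathcal U$ so small that $\bar N^n\in\mathcal U$ implies the endpoint events of all of them for large $n$. Apply \eqref{eq:block} successively, and bound each remaining factor of $W$ by $\me^C$. The left side of \eqref{eq:local} is then at most $\int_0^1j+C\eta\le\Lambda(s)+C\eta$.
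\end{proof}

The lower bound requires more care, because at a tie the saving rate depends on the exact posterior odds. For finite $S$, define the seminorm
\[
\|v\|_S:=\max_{P,P'\in S}\ip v{\log P-\log P'}.
\]
If two histories have counts $N$ and $N^*$, then $\|N-N^*\|_S$ is the largest discrepancy between their posterior log odds on $S$. A common continuation leaves it unchanged.

\begin{lemma}[Steering the odds]\label{l:steer}
Suppose that a strictly positive flow $\nu^+$ ties the finite set $S$. There are a constant $C$ and, for each $d>0$, a constant $C_d$ with the following property. Take two histories from $z_0$, with counts $N$ and $N^*$. The first can be extended by at most $C\|N-N^*\|_S+C_d$ periods so that it ends in the same state as the second and has counts $N'$ with $\|N'-N^*\|_S\le d$.
\end{lemma}

\begin{proof}
After adding one transition, we may assume that the final states agree. Then $y:=N^*-N$ belongs to the lattice $\mathsf L$ of integer matrices in $\VV$. This lattice spans $\VV$. So every point of $\VV$ can be rounded to $\mathsf L$ with error at most some $C_1$ in both $|\cdot|$ and $\|\cdot\|_S$. The set $\{v\in\mathsf L:\|v\|_S\le C_1\}$ is totally bounded for $\|\cdot\|_S$, so it contains a finite $d$-net $\mathcal N$.

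Choose $y'\in\VV$ with $\|y-y'\|_S=0$ and $|y'|\le C\|y\|_S$. Let $y_1\in\mathsf L$ be a rounding of $y'+b\nu^+$, where
\[
b:=\big(|y'|+C_1+\max\nolimits_{v\in\mathcal N}|v|+1\big)\big/\min\nolimits_{z,\hat z}\nu^+(z,\hat z).
\]
Since $\|\nu^+\|_S=0$, we have $\|y-y_1\|_S\le C_1$. Hence $\|y-y_1-y_2\|_S\le d$ for some $y_2\in\mathcal N$. By the choice of $b$, the matrix $y_1+y_2\in\mathsf L$ is strictly positive, and $|y_1+y_2|\le C\|y\|_S+C_d$. By Euler's theorem on directed circuits, it is the count matrix of a closed walk from the final state. Append this walk.
\end{proof}

A \emph{segment} runs from a nonnegative $x\in\VV$ to $x+h\nu$, where $\nu\in\FF$ and $h>0$. It occupies the time interval $[t,t+h]\subset[0,1]$, with $t=|x|$. We say that it \emph{attains the rate} $\ell$ if, for every $\rho'>0$, there is a $\rho>0$ such that for large $n$
\begin{equation}\label{eq:attain}
\EE\big[W_{n_0,n_1};\,|N_{n_1}/n-x-h\nu|<\rho'\bigm|\fF_{n_0}\big]\ge\me^{n(h\ell-\rho')}
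\end{equation}
on the event $|N_{n_0}/n-x|<\rho$. By the LDP, \eqref{eq:attain} holds with $W$ replaced by $1$ and $\ell=-H(\nu)$. In particular, every segment attains a fixed rate $-C$.

\begin{lemma}[Short segments]\label{l:segment}
Let $0<|x|<1$, let $\nu$ tie $S:=S(x)$, and let $\eta>0$. For all small $h$, the segment from $x$ to $x+h\nu$ attains the rate $G_s(\nu,S)-\eta$.
\end{lemma}

\begin{proof}
Write $G:=G_s(\nu,S)$. By Lemma~\ref{l:conc}, it suffices to prove \eqref{eq:attain} with $W^S$ in place of $W$ and $\ell=G$. If $S$ is a singleton, this follows from the LDP. Otherwise Assumption~\ref{a:id}(b) holds and Lemma~\ref{l:steer} applies.

Fix a small $\alpha>0$. Below, $C$ does not depend on $\alpha$. Choose $d\in(0,1)$ such that, if two beliefs on $S$ have log odds within $d$, their values of $s\log\sigma$ are within $\alpha$ in every state. By \eqref{eq:G2}, there are an integer $K\ge(C_d+1)/\alpha$ and a pair $(z^*,\theta^*)\in\mathsf R_S$ with
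\begin{equation}\label{eq:best}
\EE_{z^*,\theta^*}\big[W_{0,K};\,|N_K/K-\nu|<\alpha\big]\ge\me^{K(G-\alpha)}.
\end{equation}
Let $N^*$ be the counts of a history that produces this pair. By a \emph{reset} we mean the extension given by Lemma~\ref{l:steer}, with this history as target.

Take $\rho=\alpha$ and consider the following continuations from date $n_0$. They begin with a reset. Since $\|x\|_S=0$, it lasts at most $C\alpha n$ periods for large $n$. They then proceed in rounds. A round consists of any $K$ transitions whose frequencies are within $\alpha$ of $\nu$, followed by a reset. Since $\|\nu\|_S=0$, this reset lasts at most $C(d+\alpha K)+C_d\le C\alpha K$ periods.

Each round starts in state $z^*$ with log odds within $d$ of those of $\theta^*$. By \eqref{eq:best}, the conditional expectation of its contribution to $W^S$, on the event that it is completed, is at least $\me^{K(G-C\alpha)}$. For a suitable $C$, there is room for $\lfloor n(h-C\alpha)/K\rfloor$ rounds before date $n_1$. We leave the remaining periods, at most $C\alpha n$ in number, unrestricted. All these continuations satisfy $|N_{n_1}/n-x-h\nu|\le C\alpha$. Conditioning on the start of each round in turn shows that their total expected weight is at least $\me^{n(hG-C\alpha)}$. Taking $C\alpha<\rho'$ completes the proof.
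\end{proof}

\begin{lemma}[Lower bound]\label{l:lower}
$\liminf_nn^{-1}\log\max_k\EE W_{k,n}\ge\Lambda(s)$.
\end{lemma}

\begin{proof}
Fix a control $(\tau,\nu)$ and $\eta\in(0,1)$. For almost every $t$, the flow $\nu_t$ ties $S(x_t)$. This is trivial under (a). Under (b) it holds because each Lipschitz function $t\mapsto\ip{x_t}{\log P-\log P'}$ has derivative zero almost everywhere on its zero set.

Let $t\in(\tau,1)$ be such a point that is also a Lebesgue point of $\nu$ and $j$. For all small $h$ we have
\[
x_{t+h}\ge x_t+(1-\eta)h\nu_t\ \text{ entrywise}\qquad\text{and}\qquad hj(t)\ge\int_t^{t+h}j-\eta h.
\]
Moreover, by Lemma~\ref{l:segment}, the segment from $x_t$ to $x_t+(1-\eta)h\nu_t$ attains the rate $j(t)-\eta$. By the Vitali covering theorem, finitely many disjoint intervals $[t,t+h]$ of this kind cover $(\tau,1)$ up to measure $\eta$.

Join the corresponding segments to each other, and to $x_\tau$ and $x_1$, by straight lines. The entrywise inequality shows that these lines are themselves segments. Their total duration is at most $2\eta$, and they attain the rate $-C$. If $\tau>0$, begin with the segment from $0$ to $x_\tau$, with $W$ replaced by $1$. Its contribution is $-\tau H(x_\tau/\tau)\ge-\int_0^\tau H(\nu_t)\diff t$, by convexity.

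Now choose the tolerances in \eqref{eq:attain} from the last segment backward. Make each $\rho'$ smaller than the $\rho$ of the following segment, and make their sum smaller than $\eta$. Multiplying the bounds gives
\[
\liminf_n\frac1n\log\EE W_{\lfloor n\tau\rfloor,n}\ge\int_0^1j-C\eta.
\]
Since the control and $\eta$ are arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tail}]
The limit in (1) follows from Lemmas~\ref{l:reduce}, \ref{l:upper} and \ref{l:lower}. As a limit of convex functions, $\Lambda$ is convex. Since $W_{n,n}=1$ and $\sigma<1$, we have $0\le\Lambda(s)\le(\log\max_zm_s(z))^+$. Hence $\Lambda(0+)=0$ and $\Lambda(s)/s$ is nondecreasing. In particular, $\zeta$ is well defined.

If $s<\zeta$, then $\EE w_T^s=(1-\me^{-\delta})\sum_n\me^{-\delta n}\EE w_n^s<\infty$. Markov's inequality gives the upper bound in (2).

For the lower bound, let $s>\zeta$ be a point of differentiability of $\Lambda$. Then $\Lambda(s)>\delta$ and $\ell:=\Lambda'(s)>0$. Under the probability with density $w_n^s/\EE w_n^s$, the logarithm of the $p$th moment of $w_n$, divided by $n$, tends to $\Lambda(s+p)-\Lambda(s)$ for $p$ near zero. By Markov's inequality, $n^{-1}\log w_n\to\ell$ in probability under these measures. Hence, for $\eta\in(0,\ell)$,
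\[
\PP\{w_n>\me^{n(\ell-\eta)}\}\ge\exp\{n[\Lambda(s)-s(\ell+\eta)]-o(n)\}.
\]
Take $n=\lceil\log w/(\ell-\eta)\rceil$ and use $\PP\{w_T>w\}\ge\PP\{T=n\}\PP\{w_n>w\}$. The limit inferior in (2) is then at least $-s(\ell+\eta)/(\ell-\eta)$. Let $\eta\downarrow0$, and then let $s\downarrow\zeta$ through points of differentiability.

Part (3) holds because \eqref{eq:G1} and \eqref{eq:Lambda} do not involve the weights of the prior.
\end{proof}

\section{Proof of Section~\ref{s:small} Results}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Fix $s>0$. Put $\chi:=(1-\gamma)/\gamma$ and $V:=\chi M_\beta$, so that $U+V=M_1/\gamma$ and $\kappa=\ip{\nu^\circ}{UV+V^2}$.

\textbf{Step 1.} We expand the saving rate. At a point belief, \eqref{eq:a} reads $a=1+(PD_{1-\gamma}a^\gamma)^{1/\gamma}$. When $\eta=0$, the solution is $a=1/(1-\beta)$, and the derivative of the right side with respect to $a$ is $\beta P$. By the implicit function theorem and uniqueness, $a$ is smooth in $(\eta,P)$ near $\{0\}\times\pP$. The derivative $y$ of $\log a$ with respect to $\eta$ at $\eta=0$ solves $y=\beta P(\chi f+y)$. Therefore
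\[
\log\sigma(\cdot,P)=\log\beta+\eta\psi_P+O(\eta^2),\qquad\psi_P:=\chi(1-\beta)P(I-\beta P)^{-1}f.
\]
Since $\pi\psi_{P^\circ}=\chi\pi f=0$, the limit $\mu$ exists. Also, $g_{s,P}/\eta$ is smooth in $(\eta,P)$ and equals $s[\psi_P(z)+f(\hat z)]$ at $\eta=0$. Moreover,
\[
g_0:=\lim_{\eta\to0}\eta^{-2}\ip{\nu^\circ}{g_{s,P^\circ}}=\mu s+\frac{s^2}2\sum_z\pi(z)\Var X(z,\epsilon).
\]

\textbf{Step 2.} We linearize the reward. From $(I-\beta P^\circ)v_\beta=f=(I-P^\circ)v_1$ we obtain
\[
f+\psi_{P^\circ}=(I-P^\circ)\big[(1+\chi)v_1-\chi v_\beta\big].
\]
For $\xi\in\VV$, equality of row and column sums then gives
\begin{equation}\label{eq:direct}
\sum_{z,\hat z}\xi(z,\hat z)[\psi_{P^\circ}(z)+f(\hat z)]=\ip\xi U.
\end{equation}
Let $P[x]$ be the element of $S(x)$. As $P^\circ$ is interior, $P[x](z,\hat z)=x(z,\hat z)/x(z)$ near $\nu^\circ$. Its derivative $\Delta$ at $\nu^\circ$ in the direction $\xi$ satisfies $\pi(z)\Delta(z,\hat z)=\xi(z,\hat z)-\xi(z)P^\circ(z,\hat z)$. The corresponding derivative of $\pi\psi_P$ is
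\begin{equation}\label{eq:indirect}
\chi(1-\beta)\pi(I-\beta P^\circ)^{-1}\Delta v_\beta=\chi\pi\Delta v_\beta=\ip\xi V.
\end{equation}

For a control, put $\xi_t:=\nu_t-\nu^\circ$ and $\bar\xi_t:=x_t/t-\nu^\circ$. The quantity $\eta^{-1}\ip{\nu_t}{g_{s,P[x_t]}}$ is a bounded function of $(\eta,\xi_t,\bar\xi_t)$. It is smooth near the origin and vanishes there. By \eqref{eq:direct} and \eqref{eq:indirect}, uniformly over all controls,
\begin{equation}\label{eq:taylor}
\ip{\nu_t}{g_{s,P[x_t]}}=\eta^2g_0+\eta s\ip{\xi_t}U+\eta s\ip{\bar\xi_t}V+O\big(\eta^3+\eta|\xi_t|^2+\eta|\bar\xi_t|^2\big).
\end{equation}

\textbf{Step 3.} We absorb the error into the entropy. The linear map that sends $\xi$ to the matrix $[\xi(z,\hat z)-\xi(z)P^\circ(z,\hat z)]$ is injective on the elements of $\VV$ whose entries sum to zero, because $\pi$ is the unique stationary distribution. Pinsker's inequality therefore gives $|\xi_t|^2\le CH(\nu_t)$. Hardy's inequality gives $\int_0^1|\bar\xi_t|^2\diff t\le4\int_0^1|\xi_t|^2\diff t$. So the integrated error in \eqref{eq:taylor} is at most $C\eta^3+C\eta\int_0^1H(\nu_t)\diff t$.

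Let $\ell_t:=-\log\max\{t,\tau\}$ and $q_t:=s(1_{\{t>\tau\}}U+\ell_tV)$. By Fubini's theorem, $\int_\tau^1\bar\xi_t\diff t=\int_0^1\ell_t\xi_t\diff t$. Also $\ip{\nu^\circ}{q_t}=0$. Hence the objective in \eqref{eq:Lambda} lies between the two quantities
\begin{equation}\label{eq:sandwich}
\eta^2g_0(1-\tau)\pm C\eta^3+\int_0^1\big[\eta\ip{\nu_t}{q_t}-(1\mp C\eta)H(\nu_t)\big]\diff t.
\end{equation}
These can be maximized separately at each $t$, using \eqref{eq:Psi}.

Suppose that $\sum_{\hat z}P^\circ(z,\hat z)q(z,\hat z)=0$ for all $z$, as is the case for $q_t$. The matrix in \eqref{eq:Psi} then has row sums $1+\frac12\sum_{\hat z}P^\circ(z,\hat z)q(z,\hat z)^2+O(|q|^3)$. Averaging them against its left Perron vector, which is $\pi+O(|q|)$, gives
\[
\Psi(q)=\tfrac12\ip{\nu^\circ}{q^2}+O(|q|^3).
\]
This estimate holds for large $q$ as well, since $|\Psi(q)|\le|q|$. The integral $\int_0^1|q_t|^3\diff t$ is bounded uniformly in $\tau$. With $\phi(\tau):=1-\tau+\tau\log\tau$, we have $\int_\tau^1\ell_t\diff t=\phi(\tau)$ and $\int_0^1\ell_t^2\diff t=2\phi(\tau)$. Maximizing \eqref{eq:sandwich} therefore yields
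\begin{equation}\label{eq:limit}
\frac{\Lambda(s)}{\eta^2}=\max_{\tau\in[0,1]}\big\{(1-\tau)Q(s)+\kappa s^2\phi(\tau)\big\}+O(\eta).
\end{equation}

\textbf{Step 4.} We evaluate the limit. If $\kappa\ge0$, the maximand in \eqref{eq:limit} is convex, and the maximum is at $\tau=0$ or $\tau=1$. If $\kappa<0$, it is concave, and the maximum is at $\tau=\exp\{-Q(s)^+/(|\kappa|s^2)\}$. In both cases the value is $L(s)$. Under full information the same computation applies without the term in $V$, and gives $Q(s)^+$.

Both limits are nonnegative and convex, vanish at $0+$, and are positive for large $s$ because $\omega>0$. Each thus crosses $\delta_0$ exactly once and strictly, so the roots converge. The comparison of the roots follows because $L>Q$ wherever $Q>0$ if $\kappa>0$, and $L<Q$ wherever $Q>0$ if $\kappa<0$.

Finally, let $P^\circ$ be reversible. Expand $f$ in an orthonormal eigenbasis of the mean zero functions in $L^2(\pi)$, with coefficients $f_i$ and eigenvalues $\lambda_i\in(-1,1)$. Then
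\[
\ip{\nu^\circ}{M_\beta M_1}=\pi(v_\beta v_1)-\pi\big((P^\circ v_\beta)(P^\circ v_1)\big)=\sum_i\frac{1+\lambda_i}{1-\beta\lambda_i}f_i^2,
\]
which is positive when $f\ne0$.
\end{proof}

\section{Proof of Section~\ref{s:long} Results}

\begin{proof}[Proof of Theorem~\ref{t:long}]
The function $\lambda^\circ$ is convex and vanishes at zero. So it is negative on $(0,s_*^\circ)$ and positive beyond $s_*^\circ$. Part (3) follows from Theorem~\ref{t:tail}.

\textbf{Step 1.} We show that $s_*\le s_*^\circ$. Let $\lambda^\circ(s)>0$. Use the flow $\nu^\circ$ before $\tau$, and a maximizer of $G_s(\cdot,\{P^\circ\})$ after $\tau$. Since $S(\nu^\circ)=\{P^\circ\}$, the sets $S(x_t)$ with $t>\tau$ are singletons for $\tau$ near one, and they tend uniformly to $\{P^\circ\}$ as $\tau\to1$. The objective is $(1-\tau)(\lambda^\circ(s)+o(1))$, so $\Lambda(s)>0$.

\textbf{Step 2.} We compare the two households. Let $\Delta_t:=|w_t-w_t^\circ|$ and
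\[
d_t:=\sup_{w,z}\frac{|c^*(w,z,\theta_t)-c^*(w,z,P^\circ)|}w\le1.
\]
For every $\rho>0$, the probability $\PP\{d_t>\rho\}$ decays exponentially. This follows from Proposition~\ref{p:policy}, Lemma~\ref{l:conc}(1) with $x=\nu^\circ$, and the LDP. Since informed savings have slope between $0$ and $\sigma(z,P^\circ)$,
\begin{equation}\label{eq:gap}
\Delta_{t+1}\le R_{t+1}\big[(\sigma(Z_t,P^\circ)+d_t)\Delta_t+d_tw_t^\circ\big].
\end{equation}

Fix $s<s_*^\circ$, and set $\bar A_{k,n}:=\prod_{t=k+1}^nR_t(\sigma(Z_{t-1},P^\circ)+\rho_0)$. By continuity of the spectral radius, we can choose $\rho_0>0$ and $\lambda<1$ such that $\EE[\bar A_{k,n}^s\mid\fF_k]\le C\lambda^{n-k}$. We have $w_n^\circ\le\sum_{k=0}^n\bar A_{k,n}Y_k$ with $Y_0:=w_0$. Part (1) follows by Minkowski's inequality, or by subadditivity when $s<1$.

The budget constraint gives $\EE\Delta_l^s\le C^{l+1}$ for all $l$. Choose $\alpha\in(0,1)$ so small that $\lambda^{n-l}C^l\to0$ for $l=\lfloor\alpha n\rfloor$. For $\rho\in(0,\rho_0]$, let $E_n$ be the event that $d_t\le\rho$ for all $t\in[l,n]$. Then $\PP(E_n^c)$ decays exponentially. On $E_n$, iterating \eqref{eq:gap} gives
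\[
\Delta_n\le\bar A_{l,n}\Delta_l+\rho\sum_{k=l+1}^n\bar A_{k,n}R_kw_{k-1}^\circ.
\]
Consequently,
\begin{equation}\label{eq:good}
\limsup_n\EE[\Delta_n^s;E_n]\le C\rho^s,
\end{equation}
with $C$ independent of $\rho$. On the complement, H\"older's inequality gives, for $0<p<p'$,
\begin{equation}\label{eq:bad}
\EE[\Delta_n^p;E_n^c]\le(\EE\Delta_n^{p'})^{p/p'}\,\PP(E_n^c)^{1-p/p'}.
\end{equation}

\textbf{Step 3.} Take $\rho=\rho_0$ and $p'=s$. Since $\EE\Delta_n^s\le C^{n+1}$, the right side of \eqref{eq:bad} tends to zero for small $p$. Together with \eqref{eq:good} and part (1), this shows that $\EE w_n^p$ is bounded. Hence $\Lambda(p)=0$ and $s_*>0$.

Now let $s<s_*$, and take $p=s$ and $p'\in(s,s_*)$. Theorem~\ref{t:tail} and part (1) give $\EE\Delta_n^{p'}\le\me^{o(n)}$. So the right side of \eqref{eq:bad} tends to zero for each $\rho$. Letting $\rho\downarrow0$ in \eqref{eq:good} proves that $\EE\Delta_n^s\to0$. Finally, $c^*$ has slope at most one, so $|c_n-c_n^\circ|\le\Delta_n+d_nw_n^\circ$. By part (1) and H\"older's inequality, $\EE(d_nw_n^\circ)^s\to0$. This proves (2).
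\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sep}]
Fix a control. Let $t_1$ be the supremum of the times $t\in(0,1]$ with $S(x_t)\ne\{P^\circ\}$, or zero if there are none. Then $\ip{x_{t_1}}q\ge0$ for $q:=\frac12(\log P-\log P^\circ)$ and some candidate $P\ne P^\circ$. A spectral radius is at most the largest row sum, so $\Psi(q)\le\log B$. By \eqref{eq:Psi}, $\int_0^{t_1}H(\nu_t)\diff t\ge-t_1\log B$.

Since $\sigma<1$, $B\le1$ and $B\max_zm_s(z)\le1$, the integrand of \eqref{eq:Lambda} is at most $-\log B-H(\nu_t)$. Its integral over $[0,t_1]$ is therefore nonpositive. After $t_1$, the integrand is at most $\lambda^\circ(s)^+=0$. Hence $\Lambda(s)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beare and Toda(2022)]{BT}
Beare, B.~K. and A.~A. Toda (2022): ``Determination of Pareto exponents in economic models driven by Markov multiplicative processes,'' \emph{Econometrica}, 90, 1811--1833.

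\bibitem[Benhabib et~al.(2011)]{BBZ11}
Benhabib, J., A.~Bisin, and S.~Zhu (2011): ``The distribution of wealth and fiscal policy in economies with finitely lived agents,'' \emph{Econometrica}, 79, 123--157.

\bibitem[Benhabib et~al.(2015)]{BBZ15}
Benhabib, J., A.~Bisin, and S.~Zhu (2015): ``The wealth distribution in Bewley economies with capital income risk,'' \emph{Journal of Economic Theory}, 159, 489--515.

\bibitem[Benhabib and Dave(2014)]{BD}
Benhabib, J. and C.~Dave (2014): ``Learning, large deviations and rare events,'' \emph{Review of Economic Dynamics}, 17, 367--382.

\bibitem[Berk(1966)]{Berk}
Berk, R.~H. (1966): ``Limiting behavior of posterior distributions when the model is incorrect,'' \emph{Annals of Mathematical Statistics}, 37, 51--58.

\bibitem[Bouchaud and Farmer(2023)]{BF}
Bouchaud, J.-P. and R.~E.~A. Farmer (2023): ``Self-fulfilling prophecies, quasi nonergodicity, and wealth inequality,'' \emph{Journal of Political Economy}, 131, 947--993.

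\bibitem[Budhiraja and Waterbury(2022)]{BW}
Budhiraja, A. and A.~Waterbury (2022): ``Empirical measure large deviations for reinforced chains on finite spaces,'' arXiv:2205.09291.

\bibitem[Campbell(1993)]{Campbell}
Campbell, J.~Y. (1993): ``Intertemporal asset pricing without consumption data,'' \emph{American Economic Review}, 83, 487--512.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A. and O.~Zeitouni (1998): \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer.

\bibitem[Dupuis and Ellis(1995)]{DE}
Dupuis, P. and R.~S. Ellis (1995): ``The large deviation principle for a general class of queueing systems, I,'' \emph{Transactions of the American Mathematical Society}, 347, 2689--2751.

\bibitem[Hardy et~al.(1952)]{HLP}
Hardy, G.~H., J.~E. Littlewood, and G.~P\'olya (1952): \emph{Inequalities}, 2nd ed., Cambridge University Press.

\bibitem[Lei(n.d.)]{Lei}
Lei, X. (n.d.): ``How do stock market experiences shape wealth inequality,'' working paper.

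\bibitem[Ma et~al.(2020)]{MST}
Ma, Q., J.~Stachurski, and A.~A. Toda (2020): ``The income fluctuation problem and the evolution of wealth,'' \emph{Journal of Economic Theory}, 187, 105003.

\bibitem[Ma and Toda(2021)]{MT}
Ma, Q. and A.~A. Toda (2021): ``A theory of the saving rate of the rich,'' \emph{Journal of Economic Theory}, 192, 105193.

\bibitem[Ma and Zhang(2026)]{MZ}
Ma, Q. and X.~Zhang (2026): ``Optimal savings under transition uncertainty and learning dynamics,'' arXiv:2603.08663.

\bibitem[Toda(2026)]{Toda}
Toda, A.~A. (2026): ``Self-fulfilling prophecies, quasi nonergodicity, and wealth inequality: A comment,'' arXiv:2609.08198.

\bibitem[Weitzman(2007)]{Weitzman}
Weitzman, M.~L. (2007): ``Subjective expectations and asset-return puzzles,'' \emph{American Economic Review}, 97, 1102--1130.

\end{thebibliography}

\end{document}
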